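# Covering numbers of convex hulls of perceptrons on fractal data: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covering numbers of the symmetric convex hull of characteristic functions of half-spaces are estimated in $\mathscr L_2(\mu)$, where $\mu$ is an Ahlfors $s$-regular probability measure on $\mathbb R^d$, $d\ge2$. For Lebesgue measure on a cube, their logarithms are known to grow with exponent $2d/(d+1)$. It is shown that the exponent equals $2s/(s+1)$ for every $s$-regular measure if and only if $s(s-d+1)\ge1$. In the plane, the critical dimension is the golden ratio. For $s$ strictly between the critical dimension and $d$, the exact order is $(\varepsilon^{-2}\log(1/\varepsilon))^{s/(s+1)}$. For $s$ between $d-1$ and the critical dimension, the largest possible exponent is $2(s+1)/(2s-d+3)$, which increases as the dimension of the data decreases. The estimates are applied to rates of approximation by perceptron networks with $\ell_1$-bounded output weights.

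*Keywords:* Symmetric convex hulls; Covering numbers; Variation with respect to half-spaces; Intrinsic dimension; Ahlfors regular measures; Kolmogorov widths

## 1. Introduction

The covering numbers of a class of functions govern how fast its elements can be learned from samples [21] and limit how well they can be approximated by networks with few units [14,15]. For one-hidden-layer perceptron networks, the basic class is the closed symmetric convex hull of the characteristic functions of half-spaces [3,13].

With respect to Lebesgue measure, this class is well understood. Its metric entropy (the logarithm of its covering number) has order $\varepsilon^{-2d/(d+1)}$. The upper bound follows from estimates by Makovoz [15] and by Carl, Kyrezi and Pajor [6]. Kůrková and Sanguineti [14, Theorem 5.2] stated the two-sided estimate and developed lower bounds based on orthogonal subsets. The subset used there yields the exponent $2d/(d+2)$; the matching lower bound in all dimensions was proved by Siegel and Xu [19]. Recent work treats weighted versions on convex bodies [20].

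In learning, however, errors are measured with respect to the distribution of the inputs, which may have dimension $s<d$. For deep networks and Hölder classes, rates are known to depend on $s$ instead of $d$ [17]. So one would like to know when $d$ can be replaced by $s$ in the exponent $2d/(d+1)$. Lower bounds on the discrepancy of half-spaces [5] point to the exponent $2s/(s+1)$, but the general upper bound from [6,7,11] depends only on $d$. The obstacle is that thin neighborhoods of some hyperplanes may carry far more than their share of the measure. This already happens for the Sierpiński carpet.

We answer the question for Ahlfors regular measures. The replacement is valid for all $s$-regular measures on $\mathbb R^d$ exactly when $s$ is at least
$$s_d=\frac{d-1+\sqrt{(d-1)^2+4}}{2}.$$
For $s_d<s<d$ we determine the metric entropy up to constant factors. It contains a logarithm that is absent for $s=d$. For $d-1\le s\le s_d$, and for all integer $s$, we determine the largest possible exponent. For non-integer $s<d-1$ we prove that the replacement can fail, but we do not find the largest exponent.

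For the upper bounds, we assign to each hyperplane a scale at which the measure concentrates around it, and count the hyperplanes with a given scale by Plancherel's theorem. This counting goes back to Falconer's work on projections [8] and is related to the high–low method of Guth, Solomon and Wang [10]. The new step is to convert it into subspaces of optimal dimension, up to logarithms, that approximate all half-spaces at once. The basic lower bound is a Fourier version of an argument from discrepancy theory [1,5], applied here to many stretched layers simultaneously.

Section 2 fixes the notation. Section 3 states the estimates and gives examples. Upper and lower bounds are proved in Sections 4 and 5. Sections 6 and 7 contain applications to neurocomputing and nonlinear approximation, and Section 8 lists what remains open.

## 2. Preliminaries

Throughout, $d\ge2$. A Borel probability measure $\mu$ with compact support in $\mathbb R^d$ is *$s$-regular* if for some $C_\mu$
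$$C_\mu^{-1}\rho^s\le\mu(B(x,\rho))\le C_\mu\rho^s\qquad(x\in\operatorname{supp}\mu,\ 0<\rho\le1).$$
The family of half-spaces is affinely invariant, so we may assume that $\operatorname{supp}\mu$ lies in the unit ball.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, $s$ and $C_\mu$, and $a\sim b$ if also $b\lesssim a$. The letters $c,C$ denote such positive constants. Estimates are meant for all sufficiently small $\varepsilon$ and all sufficiently large $n$. We put
$$t=s-d+1.$$
Then $s\ge s_d$ is equivalent to $st\ge1$, and $d-1<s_d<d$.

For a subset $G$ of a Hilbert space, $\mathcal N(G,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ that cover $G$. Its *Kolmogorov width* is
$$d_n(G)=\inf_{\dim V\le n}\ \sup_{g\in G}\operatorname{dist}(g,V).$$
The set of convex combinations of at most $n$ elements of $G$ is denoted by $\operatorname{conv}_nG$.

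Let $\vartheta$ be the characteristic function of $[0,\infty)$, and let $H_d\subset\mathscr L_2(\mu)$ consist of the functions $\vartheta(w\cdot x-b)$, $w\in\mathbb R^d$, $b\in\mathbb R$. The unit ball in *variation with respect to half-spaces* and its *covering exponent* are
$$B_\mu=\operatorname{cl}\operatorname{conv}(H_d\cup-H_d),\qquad e(\mu)=\limsup_{\varepsilon\downarrow0}\frac{\log\log\mathcal N(B_\mu,\varepsilon)}{\log(1/\varepsilon)}.$$

For every probability measure $\mu$, the packing lemma for half-spaces [7,11,16] and [6, Proposition 5.1] give, respectively,
$$\mathcal N(H_d,\varepsilon)\lesssim\varepsilon^{-2d},\qquad \log\mathcal N(B_\mu,\varepsilon)\lesssim\varepsilon^{-2d/(d+1)}.\tag{1}$$
We also use Maurey's lemma [18]: if all elements of $G$ have norm at most $a$, then every element of $\operatorname{conv}G$ is within $a/\sqrt k$ of an average of $k$ elements of $G$.

Let $\mathcal Z=S^{d-1}\times[-1,1]$. For $z=(w,b)\in S^{d-1}\times\mathbb R$, put
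$$h_z(x)=\vartheta(w\cdot x-b),\qquad S(z,\rho)=\{x:|w\cdot x-b|\le\rho\}.$$
On the unit ball, every nonconstant element of $H_d$ is $h_z$ for some $z\in\mathcal Z$.

Regularity has three elementary consequences. First, a maximal $\delta$-separated subset of $\operatorname{supp}\mu$ has $\sim\delta^{-s}$ points, and $\lesssim(\rho/\delta)^s$ of them lie in any ball of radius $\rho\ge\delta$. Second, covering a slab by balls gives
$$\mu(S(z,\rho))\lesssim\rho^t\qquad(0<\rho\le1).\tag{2}$$
Third, for $|f|\le1$ and $R\ge1$, comparison with a Gaussian weight gives
$$\int_{|\xi|\le R}|\widehat{f\mu}(\xi)|^2d\xi\lesssim R^d\iint e^{-R^2|x-y|^2/4}\,d\mu(x)\,d\mu(y)\lesssim R^{d-s}.\tag{3}$$

## 3. Estimates of covering numbers

The first theorem characterizes the dimensions for which $d$ can be replaced by $s$.

**Theorem 3.1.** *Let $d\ge2$ and $0<s\le d$. Every $s$-regular measure $\mu$ on $\mathbb R^d$ satisfies $e(\mu)\ge2s/(s+1)$. Equality holds for all such measures if and only if $s\ge s_d$.*

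Above the threshold, the estimates are tight up to constants.

**Theorem 3.2.** *Let $s_d<s<d$ and let $\mu$ be $s$-regular. Then, in $\mathscr L_2(\mu)$,*
$$\log\mathcal N(B_\mu,\varepsilon)\sim\left(\frac{\log(1/\varepsilon)}{\varepsilon^2}\right)^{s/(s+1)}\qquad\text{and}\qquad d_n(H_d)\sim n^{-1/(2s)}.$$

Below the threshold, the role of the dimension is taken in the worst case by a larger number $r$.

**Theorem 3.3.** *Let $d-1<s\le s_d$ and $r=(s+1)/(s-d+2)$. Every $s$-regular measure $\mu$ satisfies*
$$\log\mathcal N(B_\mu,\varepsilon)\lesssim\varepsilon^{-2r/(r+1)}\log^C(1/\varepsilon),$$
*and some $s$-regular measure $\mu$ satisfies*
$$\log\mathcal N(B_\mu,\varepsilon)\gtrsim\big(\varepsilon\log(1/\varepsilon)\big)^{-2r/(r+1)}.\tag{4}$$

Here $r$ decreases from $d$ to $s_d$ as $s$ increases from $d-1$ to $s_d$.

**Theorem 3.4.** *Let $0<s\le d-1$, $k=\lceil s\rceil$ and $r=s+d-k$. Then (4) holds for some $s$-regular measure $\mu$ carried by the graph of a $C^\infty$ map from $\mathbb R^k$ to $\mathbb R^{d-k}$. If $s$ is an integer, $\mu$ can be taken comparable to the surface measure of the graph over a cube, and then $e(\mu)=2d/(d+1)$.*

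So even data on a smooth curve can have the exponent of the whole ambient space.

**Example 3.5.** The natural measure on a self-similar set satisfying the open set condition is regular [12]. The Sierpiński carpet has dimension $\log8/\log3>s_2=(1+\sqrt5)/2$. Hence
$$\log\mathcal N(B_\mu,\varepsilon)\sim\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{\log8/\log24}.$$
The Menger sponge has dimension $\log20/\log3>s_3=1+\sqrt2$, so the same formula holds for it with the power $\log20/\log60$.

**Example 3.6.** The threshold cannot be lowered by assuming self-similarity. For integers $1\le J<K$, let $\mu$ be the distribution of a point of $[0,1]^d$ whose base-$K$ digit vectors are independent and uniform on
$$D=\{y\in\{0,\dots,K-1\}^d:\ y_1<J\ \text{ or }\ y_d<J\}.$$
This measure is regular of dimension $\log_K\operatorname{card}D$. We check in Section 5 that
$$e(\mu)\ge\frac{2\log(JK^d)}{\log(4J^2K^{d+1})}.\tag{5}$$
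Fix $s\in(d-1,s_d)$, take $J=\lfloor K^t\rfloor$ and let $K\to\infty$. The dimension tends to $s$, and the right side of (5) tends to the exponent $2r/(r+1)$ of Theorem 3.3.

## 4. Proofs of the upper bounds

In this section, $\mu$ is $s$-regular with $d-1<s<d$, so $0<t<1$. The first lemma splits the density of $\mu$ around a hyperplane into contributions of dyadic scales. It also shows that large contributions are rare.

**Lemma 4.1.** *There are functions $M_i:\mathcal Z\to[0,\infty)$, $i\ge0$, with $M_0\ge1$, such that*

(i) *$\mu(S(z,2^{-j}))\lesssim2^{-j}\sum_{i\le j}M_i(z)$ for all $j\ge0$;*

(ii) *$M_i(z)\lesssim2^{i(1-t)}$;*

(iii) *$\sum_{z\in Z}M_i(z)^2\lesssim2^{i(2-t)}$ for every $2^{-i}$-separated set $Z\subset\mathcal Z$.*

**Proof.** Let $\mu_w$ be the image of $\mu$ under $x\mapsto w\cdot x$. Choose a Schwartz function $\phi$ on $\mathbb R$ such that $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$. Write $\phi_i=2^i\phi(2^i\cdot)$ and define
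$$\Delta_0(w,\cdot)=\phi_0*\mu_w,\qquad\Delta_i(w,\cdot)=(\phi_i-\phi_{i-1})*\mu_w\quad(i\ge1),$$
$$M_i(w,b)=\sup_{u\in\mathbb R}\frac{|\Delta_i(w,b+u)|}{1+2^i|u|}.$$
Then increase $M_0$ by $1$.

(i) Take a Schwartz function $\chi\ge0$ with $\chi\ge1$ on $[-1,1]$ and $\operatorname{supp}\hat\chi\subset[-1,1]$. Put $\chi_j=2^j\chi(2^j\cdot)$. Since $\chi_j=\chi_j*\phi_j$,
$$2^j\mu(S(z,2^{-j}))\le\chi_j*\mu_w(b)=\sum_{i\le j}\big(\chi_j*\Delta_i(w,\cdot)\big)(b)\lesssim\sum_{i\le j}M_i(z).$$

(ii) This follows from (2) and the decay of $\phi$.

(iii) The case $i=0$ follows from (ii). Let $i\ge1$ and $\rho=2^{-i}$. Suppose that $|f|\le1$ and that $g$ is a fixed Schwartz function with $\hat g$ supported in $\{1/2\le|\xi|\le2\}$. Put
$$F(w,b)=\rho^{-1}\int g\Big(\frac{b-w\cdot x}{\rho}\Big)f(x)\,d\mu(x).$$
By Plancherel's theorem in $b$, polar coordinates and (3),
$$\int_{S^{d-1}\times\mathbb R}|F|^2\lesssim\int_{1/(2\rho)\le|\xi|\le2/\rho}|\widehat{f\mu}(\xi)|^2|\xi|^{1-d}d\xi\lesssim\rho^{s-1}.$$
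In a fixed finite atlas of the sphere, each derivative $(\rho\partial)^\alpha\Delta_i$ with $|\alpha|\le d$ is a combination, with bounded coefficients, of functions of this form, $f$ being a monomial. Sobolev's inequality on balls of radius $2\rho$ in the $d$-dimensional manifold $S^{d-1}\times\mathbb R$ therefore gives
$$\sum_{z\in Z'}\ \sup_{|z'-z|\le\rho}|\Delta_i(z')|^2\lesssim\rho^{-d}\rho^{s-1}=\rho^{t-2}$$
for every $\rho$-separated $Z'\subset S^{d-1}\times\mathbb R$. Apply this to the translates $Z'=Z+(0,l\rho)$, $l\in\mathbb Z$, and sum with the weights $(1+|l|)^{-2}$. $\square$

**Proposition 4.2.** *If $st>1$, then $d_n(H_d)\lesssim n^{-1/(2s)}$. If $st\le1$, then $d_n(H_d)\lesssim n^{-1/(2r)}\log^Cn$, where $r=(s+1)/(1+t)$.*

**Proof.** Fix $m\in(0,1/2)$. We construct a subspace $V$ such that $\operatorname{dist}(h,V)^2\lesssim m$ for all $h\in H_d$, and then estimate its dimension.

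*Step 1: types of hyperplanes.* For $z\in\mathcal Z$, let $j$ be the least nonnegative integer with $\sum_{i\le j}M_i(z)\le m2^j$. It exists and is bounded uniformly in $z$ by (ii), and $j\ge1$ because $M_0\ge1$. Put $\lambda=m2^j$. By minimality, $\sum_{i\le j}M_i(z)>\lambda/2$. Hence there is a least $i\le j$ with
$$M_i(z)\ge\frac{\lambda}{4(i+1)^2}.$$
We call $(i,j)$ the *type* of $z$.

Fix a type that occurs, and put
$$\rho=2^{-i},\qquad\delta=2^{-j}=\frac m\lambda,\qquad\ell=\frac\delta\rho\in[\delta,1].$$
By (ii) and (i), for every $z$ of this type,
$$1\le\lambda\lesssim(i+1)^2\rho^{t-1},\qquad\mu(S(z,u))\lesssim\lambda u\quad\text{for all }u\ge\delta.\tag{6}$$
In particular, $\mu(S(z,C\delta))\lesssim m$.

Let $Z$ be a maximal $\rho$-separated set of parameters of this type. By (iii),
$$\operatorname{card}Z\lesssim(i+1)^4\lambda^{-2}\rho^{t-2}.\tag{7}$$

*Step 2: two local constructions.* Fix $z_0=(w_0,b_0)\in Z$. We give two subspaces, each of which approximates, with squared error $\lesssim m$, every $h_z$ with $z$ of the fixed type and $|z-z_0|\le\rho$.

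The first is spanned by the functions $h_{z'}$, where $z'$ runs through a $\delta$-net of the $\rho$-ball around $z_0$ in $\mathcal Z$. Its dimension is $\lesssim\ell^{-d}$. If $|z-z'|\le\delta$, then $h_z=h_{z'}$ on $\operatorname{supp}\mu\setminus S(z,2\delta)$, so the error is as required.

For the second, tile $\mathbb R^d$ by boxes having side $\delta$ in the direction $w_0$ and sides $\ell$ in the $d-1$ orthogonal directions. Take the span of $h_{z_0}$ and the characteristic functions of the boxes that meet
$$E=\operatorname{supp}\mu\cap S(z_0,2\rho).$$
The function $h_z-h_{z_0}$ vanishes on $\operatorname{supp}\mu\setminus E$. On each box, both $w\cdot x$ and $w_0\cdot x$ vary by $\lesssim\delta+\rho\ell=2\delta$. So $h_z-h_{z_0}$ is constant on every box that is not contained in $S(z,C\delta)\cup S(z_0,C\delta)$. This union has measure $\lesssim m$, so the error is again as required.

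To count the boxes, take a maximal $\ell$-separated subset of $E$. The open balls of radius $\ell/2$ around its points are disjoint and lie in $S(z_0,2\rho+\ell)$. By regularity and (6), it has $\lesssim\lambda\max(\rho,\ell)\,\ell^{-s}$ points. The part of $E$ within distance $\ell$ of one such point meets $\lesssim\min(\rho,\ell)/\delta$ boxes. As $\rho\ell=\delta$, the second subspace has dimension $\lesssim\lambda\ell^{-s}$.

*Step 3: summation.* For each $z_0\in Z$, use the smaller of the two subspaces. Since $\ell^{-1}=\lambda\rho/m$, (7) bounds the total dimension for the fixed type by a constant times
$$(i+1)^4\min\{\lambda^{s-1}\rho^{s+t-2}m^{-s},\ \lambda^{d-2}\rho^{d+t-2}m^{-d}\}.$$
Both powers of $\lambda$ are nonnegative, so we may insert the upper bound on $\lambda$ from (6). By (6) again, only $\lesssim i+1$ values of $j$ occur with a given $i$. Thus the sum $V$ of all the chosen subspaces and the constants satisfies
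$$\dim V\lesssim\sum_{i\ge0}(i+1)^C\min\{2^{i(1-st)}m^{-s},\ 2^{-i(d-1)t}m^{-d}\}.$$

If $st>1$, the first entries of the minima have sum $\lesssim m^{-s}$. If $st\le1$, the first entry is nondecreasing in $i$, the second decreases geometrically, and both equal $m^{-r}$ when $2^{-i}=m^{1/(1+t)}$. Hence $\dim V\lesssim m^{-r}\log^C(1/m)$. Choosing $m$ in terms of $n$ completes the proof. $\square$

The next lemma is a standard combination of Maurey's lemma with a volume estimate.

**Lemma 4.3.** *If $d_n(H_d)\lesssim n^{-\alpha}\log^\beta n$ with $\alpha>0$ and $\beta\ge0$, then*
$$\log\mathcal N\big(B_\mu,\ Cn^{-\alpha-1/2}\log^{\beta+1/2}n\big)\lesssim n.$$

**Proof.** For $j\ge1$, choose an orthogonal projection $P_j$ of rank at most $2^j$ such that the elements of $(I-P_j)H_d$ have norms at most $a_j=C2^{-j\alpha}j^\beta$. Put $\varepsilon_j=3a_j\sqrt{j2^{-j}}$.

Apply Maurey's lemma with $k=\lceil2^j/j\rceil$, and move each of the $k$ terms to an $\varepsilon_j/3$-net. By (1), the set $(I-P_j)B_\mu$ is then covered by $\exp(C2^j)$ balls of radius $\varepsilon_j$.

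Let $N_j=\mathcal N(B_\mu,2\varepsilon_j)$. For $j\ge2$, the set $P_jB_\mu$ lies in a space of dimension at most $2^j$ and is covered by $N_{j-1}$ balls of radius $2\varepsilon_{j-1}\lesssim\varepsilon_j$. Hence it is covered by $N_{j-1}\exp(C2^j)$ balls of radius $\varepsilon_j$. Therefore $N_j\le N_{j-1}\exp(C2^j)$, and $\log N_j\lesssim2^j$. $\square$

Proposition 4.2 and Lemma 4.3 give all the upper bounds in Theorems 3.2 and 3.3.

## 5. Proofs of the lower bounds

The first lemma applies to any measure that, after an affine change of coordinates, charges many separated sets lying in a few layers.

**Lemma 5.1.** *There are $A\ge1$ and $c>0$, depending only on $d$, with the following property. Let $\mu$ be a probability measure, $T$ an invertible affine map, $\delta,p>0$ and $q\ge2$. Let $Q_{l,i}$, $1\le l\le L$, $1\le i\le q$, be Borel sets of measure at least $p$. Suppose that the sets $TQ_{l,i}$ have diameters at most $\delta$ and mutual distances at least $A\delta$, and that for some real numbers $y_l$*
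$$TQ_{l,i}\subset[-1,1]^{d-1}\times[y_l-1,y_l+1].$$
*Then, with $n=L(q-1)$ and $R=c\sqrt{\delta p/L}$,*
$$\mathcal N(B_\mu,R/2)\ge2^n,\qquad d_{\lfloor n/2\rfloor}(H_d)\ge R\sqrt{n/2}.$$

**Proof.** By affine invariance, we may assume that $T$ is the identity. Write $x=(x',x_d)$ and $h_{a,b}(x)=\vartheta(x_d-a\cdot x'-b)$. Let $\pi$ be the uniform probability measure on
$$[-1,1]^{d-1}\times\bigcup_l[y_l-d,y_l+d].$$
Its density there is $\gtrsim1/L$. Let $V$ be the $n$-dimensional space of functions
$$f=\sum_{l,i}c_{l,i}\frac{\mathbf 1_{Q_{l,i}}}{\mu(Q_{l,i})},\qquad\sum_ic_{l,i}=0\ \text{ for every }l.$$
Then $\|f\|^2\le p^{-1}\sum c_{l,i}^2$.

If $a\in[-1,1]^{d-1}$ and $b$ lies outside all the intervals above, then $h_{a,b}$ is constant on each layer, so $\langle f,h_{a,b}\rangle=0$. We may therefore integrate over all $b\in\mathbb R$. Plancherel's theorem in $b$ and the substitution $\xi=(-\xi_da,\xi_d)$ give
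$$\int\langle f,h_{a,b}\rangle^2d\pi\gtrsim\frac1L\int_\Gamma|\widehat{f\mu}(\xi)|^2|\xi_d|^{-d-1}d\xi\ge\frac{\delta^{d+1}}L\int|\widehat{f\mu}(\xi)|^2\eta(\delta\xi)\,d\xi.$$
Here $\Gamma=\{\xi:\max_{j<d}|\xi_j|\le|\xi_d|\}$, and $\eta$ is a fixed nonzero smooth function with $0\le\eta\le1$, supported in $\Gamma\cap B(0,1)$.

The last integral is a quadratic form in the $c_{l,i}$. Its diagonal entries are $\gtrsim\delta^{-d}$, because the Fourier transform of a probability measure on a set of diameter at most $\delta$ has modulus at least $\cos1$ for $|\xi|\le1/\delta$. By the decay of $\hat\eta$ and the separation of the sets, the moduli of the other entries in any row have sum $\lesssim A^{-d-1}\delta^{-d}$. So for $A$ large and $c$ small,
$$\int\langle f,h_{a,b}\rangle^2d\pi\ge R^2\|f\|^2\qquad(f\in V).\tag{8}$$

The operator $g\mapsto\int g(a,b)h_{a,b}\,d\pi$ maps the unit ball of $\mathscr L_2(\pi)$ into $B_\mu$. By (8) and duality, the orthogonal projection of $B_\mu$ onto $V$ contains the ball of radius $R$. Comparison of volumes gives the first assertion. For the second, given a subspace of dimension at most $n/2$, sum (8) over $\lceil n/2\rceil$ orthonormal elements of $V$ orthogonal to it. $\square$

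For any $s$-regular measure, take $L=1$ and balls of radius $\delta/2$ centered at a maximal $(A+1)\delta$-separated subset of the support. Then $n\sim\delta^{-s}$ and $p\sim\delta^s$, so
$$\log\mathcal N(B_\mu,\varepsilon)\gtrsim\varepsilon^{-2s/(s+1)},\qquad d_n(H_d)\gtrsim n^{-1/(2s)}.\tag{9}$$

When $s<d$, there are far more $\delta$-separated hyperplanes than $\delta$-separated data points. This produces an additional logarithm, as in Gluskin's estimates for polytopes with many vertices [9].

**Lemma 5.2.** *If $\mu$ is $s$-regular and $d-1<s<d$, then*
$$\log\mathcal N(B_\mu,\varepsilon)\gtrsim\big(\varepsilon^{-2}\log(1/\varepsilon)\big)^{s/(s+1)}.$$

**Proof.** *Step 1: discretization.* Fix an even real Schwartz function $\psi$ with $\psi(0)=1$ and $\hat\psi$ supported in $\{1\le|\xi|\le2\}$. Choose $c_0\in(0,1/4)$ so that $\psi\ge1/2$ on $[-2c_0,2c_0]$.

Let $\delta$ be small and let $x_1,\dots,x_n$ be a maximal $\delta$-separated subset of $\operatorname{supp}\mu$, so $n\sim\delta^{-s}$. Let $\mu_i$ be the normalized restriction of $\mu$ to $B(x_i,c_0\delta)$. The map
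$$U:\mathscr L_2(\mu)\to\mathbb R^n,\qquad Uf=\Big(\int f\,d\mu_i\Big)_{i\le n},$$
has norm $\lesssim\sqrt n$. For $z=(w,b)$, let $v_z$ be the image under $U$ of the function
$$\psi\Big(\frac{w\cdot x-b}\delta\Big)=\int\psi'(u)\,\vartheta(w\cdot x-b-\delta u)\,du,$$
which belongs to $CB_\mu$.

Let $z$ be uniform on $S^{d-1}\times[-2,2]$, and let $Y$ count the points $x_i$ in $S(z,c_0\delta)$. Then $|v_z|^2\ge Y/4$ and $\mathbb EY\sim\delta n$. Since $s>1$,
$$\mathbb EY^2\lesssim\sum_{i,j}\frac{\delta}{1+|x_i-x_j|/\delta}\lesssim(\delta n)^2.$$
By the Paley–Zygmund inequality, the event $|v_z|^2\ge c\delta n$ has probability $\gtrsim1$. From now on, $z$ and $z'$ are independent and conditioned on this event. Put
$$u_z=v_z/|v_z|\in C(\delta n)^{-1/2}\,UB_\mu,\qquad\kappa=u_z\cdot u_{z'}.\tag{10}$$

*Step 2: correlations.* We claim that, with $a=t(1-t)/2$,
$$\mathbb E\kappa^2\lesssim1/n,\qquad\mathbb E\kappa^4\lesssim\delta^a/n.\tag{11}$$
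For a smooth even function $\chi\ge0$ on the sphere, consider the matrix
$$G_\chi=\int_{S^{d-1}\times\mathbb R}\chi(w)\,v_zv_z^{\mathsf T}\,dz.$$
Its squared Hilbert–Schmidt norm is $\iint\chi(w)\chi(w')(v_z\cdot v_{z'})^2dz\,dz'$, and its entries are
$$(G_\chi)_{ij}=\delta\iint k_\chi\Big(\frac{x-y}\delta\Big)d\mu_i(x)\,d\mu_j(y),\qquad k_\chi(y)=\int\chi(w)(\psi*\psi)(w\cdot y)\,dw.$$
Up to a constant factor, $k_\chi$ is the Fourier transform of $\hat\psi(|\xi|)^2\chi(\xi/|\xi|)|\xi|^{1-d}$. For $\chi=1$ it is a Schwartz function. Hence $\|G_1\|_{HS}^2\lesssim\delta^2n$, which gives the first part of (11).

Let $\theta=\delta^{t/2}$. Call a pair $z,z'$ *near* if $w'$ is within $\theta$ of $w$ or $-w$. Choose a boundedly overlapping family of even bump functions $\chi$ at scale $\theta$ such that every near pair has $\chi(w)=\chi(w')=1$ for some $\chi$. Integration by parts and the definition of $k_\chi$ give, respectively,
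$$|k_\chi(y)|\lesssim\theta^{d-1}(1+\theta|y|)^{-d},\qquad\sum_\chi|k_\chi(y)|\lesssim(1+|y|)^{-1}.$$
Multiply these bounds, use Jensen's inequality, and sum over dyadic distances between the points $x_i$. This gives
$$\sum_\chi\|G_\chi\|_{HS}^2\lesssim\delta^2n\,\theta^{d-1}\sum_{l\ge0}2^{l(s-1)}(1+\theta2^l)^{-d}\lesssim\delta^2n\,\theta^{d-s}.$$
As $|\kappa|\le1$, the near pairs contribute $\lesssim\theta^{d-s}/n=\delta^a/n$ to $\mathbb E\kappa^4$.

For any other pair, comparing a sum over separated points with an integral over $B(0,2)$ gives
$$|v_z\cdot v_{z'}|\lesssim\sum_i\Big(1+\frac{|w\cdot x_i-b|}\delta\Big)^{-2}\Big(1+\frac{|w'\cdot x_i-b'|}\delta\Big)^{-2}\lesssim\frac{\delta^{2-d}}\theta.$$
So $|\kappa|\lesssim\delta^{t/2}$, and these pairs contribute $\lesssim\delta^t\,\mathbb E\kappa^2$. This proves (11).

*Step 3: a Gaussian argument.* Put $p=\delta^a$. For a standard normal variable $X$, define $\lambda$ by $\mathbb P(|X|>\lambda)=p$. Then $\lambda\sim\sqrt{\log(1/\delta)}$. The odd function $\varphi(x)=p^{-1}\operatorname{sign}(x)\mathbf 1_{\{|x|>\lambda\}}$ satisfies
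$$\mathbb E|\varphi(X)|=1,\qquad\mathbb E\varphi(X)^2=1/p,\qquad\lambda\le\mathbb EX\varphi(X)\le2\lambda.$$
For a standard Gaussian vector $\zeta\in\mathbb R^n$, define
$$g=\mathbb E_z\,\varphi(\zeta\cdot u_z)\,u_z,\qquad W=\mathbb E_z|\varphi(\zeta\cdot u_z)|.$$
Then $\mathbb E\,\zeta\cdot g\ge\lambda$, $\mathbb EW=1$ and $\mathbb EW^2\le1/p$.

Let $b_l$ be the coefficients of $\varphi$ in the orthonormal Hermite basis; they vanish for even $l$. We have $\mathbb E_\zeta\,\varphi(\zeta\cdot u_z)\varphi(\zeta\cdot u_{z'})=\sum_lb_l^2\kappa^l$. So by (11),
$$\mathbb E|g|^2=\sum_{l\text{ odd}}b_l^2\,\mathbb E\kappa^{l+1}\le4\lambda^2\,\mathbb E\kappa^2+p^{-1}\mathbb E\kappa^4\le R^2,\qquad R=\frac{C\lambda}{\sqrt n}.$$

Let $\mathcal K$ be the intersection of $B(0,R)$ with the closed symmetric convex hull of the vectors $u_z$, and let $h(\zeta)=\max_{y\in\mathcal K}\zeta\cdot y$. The function $h$ is $R$-Lipschitz, so its variance is at most $R^2$ by the Gaussian Poincaré inequality. Since $g\in(W+|g|/R)\mathcal K$,
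$$\lambda\le\mathbb E\big[h\,(W+|g|/R)\big]\le2\,\mathbb Eh+R(p^{-1/2}+1).$$
The last term is $o(\lambda)$, because $np\to\infty$ as $\delta\downarrow0$. Hence $\mathbb Eh\ge c_1R\sqrt n$.

If $\mathcal K$ is covered by $N$ balls of radius $c_1R/4$, choosing a point of $\mathcal K$ in each of them gives
$$\mathbb Eh\le\tfrac12c_1R\sqrt n+R\sqrt{2\log N}.$$
Thus $\log N\gtrsim n$. By (10), $\mathcal K$ lies in the image of $B_\mu$ under a linear map of norm $\lesssim\delta^{-1/2}$. Therefore $\log\mathcal N(B_\mu,\varepsilon)\gtrsim\delta^{-s}$ for $\varepsilon^2=c\,\delta^{s+1}\log(1/\delta)$, which is the assertion. $\square$

**Proof of Theorem 3.2.** The upper bounds were proved in Section 4. The lower bounds are Lemma 5.2 and the second part of (9). $\square$

In the next two proofs, examples for different scales are placed in disjoint balls. Let $\nu$ be an $s$-regular measure and let $a_i=c\,i^{-2/s}$ with $c$ small. Then there are points $x_i\in\operatorname{supp}\nu$ such that the balls $B(x_i,3a_i)$ are pairwise disjoint. Indeed, $\bigcup_{j<i}B(x_j,6a_j)$ has $\nu$-measure less than $1$, so $x_i$ can be chosen outside it.

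**Proof of Theorem 3.3.** Only (4) remains to be proved. Consider the Cantor set in $[0,1]$ obtained by repeatedly keeping the two end intervals of relative length $2^{-1/t}$. Its natural measure is $t$-regular. For $i\ge1$, put $\tau=2^{-i/t}$ and define two probability measures on $[0,1]$:

- $\alpha_i$ is the average of $\lfloor1/\tau\rfloor$ copies of the Cantor measure, scaled to consecutive intervals of length $\tau$;
- $\beta_i$ is uniform on the $\tau^{-t}$ intervals of length $\tau$ that form the $i$th stage of the Cantor set.

For an interval $I$ of radius $\rho\le1$ centered in the respective support,
$$\alpha_i(I)\sim\begin{cases}\rho,&\rho\ge\tau,\\ \tau^{1-t}\rho^t,&\rho\le\tau,\end{cases}\qquad\quad\beta_i(I)\sim\begin{cases}\rho^t,&\rho\ge\tau,\\ \tau^{t-1}\rho,&\rho\le\tau.\end{cases}$$
In both ranges the product is $\sim\rho^{1+t}$. Let $\nu_i$ be the product of $\alpha_i$, Lebesgue measure on $[0,1]^{d-2}$, and $\beta_i$, in this order. It is $s$-regular with a constant independent of $i$.

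The measure $\nu_i$ lives in $L=\tau^{-t}$ horizontal layers of thickness $\tau$. Each layer contains $\sim\tau^{-d}$ grid boxes with sides $\tau,\dots,\tau,\tau^2$, each of measure $p\sim\tau^{d+t}$. Multiplying the last coordinate by $1/\tau$ turns these boxes into cubes of side $\tau$. Keep a fixed proportion of them in each layer, so that they are well separated. For large $i$, Lemma 5.1 then applies with $\delta=\sqrt d\,\tau$, and
$$n\sim\tau^{-(d+t)},\qquad R^2\sim\tau^{d+1+2t}\sim n^{-1-1/r}.$$

Now take any $s$-regular $\nu$, with $x_i$ and $a_i$ as above. Let $\tilde\nu_i$ be a homothetic copy of $\nu_i$ in $B(x_i,a_i)$, with ratio $\sim a_i$. Let $\mu$ be the normalization of $\nu+\sum_ia_i^s\tilde\nu_i$.

This measure is $s$-regular. A ball $B(x,\rho)$ meets at most one $B(x_i,a_i)$ with $a_i>\rho$, and that piece contributes $\lesssim\rho^s$. The other pieces that it meets have total mass $\sum a_i^s\lesssim\nu(B(x,3\rho))\lesssim\rho^s$. At a point of $\operatorname{supp}\tilde\nu_i$, the lower bound comes from $\tilde\nu_i$ if $\rho\le2a_i$ and from $\nu$ otherwise. All remaining points of the support lie in $\operatorname{supp}\nu$.

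Passing from $\nu_i$ to $\mu$ multiplies $p$ by $\sim i^{-2}$. So
$$\log\mathcal N\big(B_\mu,\ c\,n^{-1/2-1/(2r)}/\log n\big)\gtrsim n\tag{12}$$
along a sequence of values of $n$ comparable to a geometric progression. This implies (4). $\square$

**Proof of Theorem 3.4.** Let $\nu$ be an $s$-regular measure on $\mathbb R^k$: Lebesgue measure on a cube if $s=k$, and otherwise the product of Lebesgue measure on $[0,1]^{k-1}$ with a Cantor measure. Choose $x_i$ and $a_i$ as above.

For large $i$, put $\delta=2^{-i}$. Choose $\sim\delta^{-s}$ points of $\operatorname{supp}\nu\cap B(x_i,a_i)$ that are $(2A+1)\delta a_i$-separated, and consider the balls of radius $\delta a_i/2$ around them. Choose also an $A\delta$-separated set $Y\subset[-1,1]^{d-k}$ with $\sim\delta^{k-d}$ points.

Since $\nu$ has no atoms and is inner regular, each of the balls contains disjoint compact sets, indexed by $y\in Y$, of measure $\gtrsim a_i^s\delta^r$. Let $F_i$ be a smooth map, supported in $B(x_i,3a_i)$, that equals $y$ on all the sets indexed by $y$. Choose $\eta_i>0$ so small that $F=\sum\eta_iF_i$ converges with all derivatives and is $1$-Lipschitz. The image $\mu$ of $\nu$ under $u\mapsto(u,F(u))$ is then $s$-regular.

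Apply Lemma 5.1 to the graphs of $F$ over the compact sets, with
$$T(u,y)=\Big(\frac{u-x_i}{2a_i},\frac y{\eta_i}\Big),\qquad L=1,\qquad n\sim\delta^{-r},\qquad p\sim i^{-2}\delta^r.$$
This gives (12), and hence (4). If $s$ is an integer, then $r=d$, and (1) shows that $e(\mu)=2d/(d+1)$. $\square$

**Proof of Theorem 3.1.** The inequality follows from (9). The reverse inequality follows from (1) for $s=d$, from Theorem 3.2 for $s_d<s<d$, and from Theorem 3.3 for $s=s_d$, where $r=s$. For $s<s_d$, Theorem 3.3 or 3.4 provides a measure satisfying (4) with $r>s$. $\square$

**Proof of (5).** Let $\tau=K^{-i}$. There are $L=J^i$ layers of thickness $\tau$ on which the first $i$ digits of $x_d$ are less than $J$. Within them, consider the boxes obtained by prescribing the first $i$ digits of every coordinate and the next $i$ digits of $x_d$. Since $\operatorname{card}D\le2JK^{d-1}$, each box has measure at least
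$$(JK^{d-2})^i(\operatorname{card}D)^{-2i}\ge(4JK^d)^{-i}.$$
Stretch and thin out the boxes as in the proof of Theorem 3.3. Then Lemma 5.1 applies with $n\sim(JK^d)^i$ and $R^2\sim(4J^2K^{d+1})^{-i}$, which gives (5). $\square$

## 6. Application to neurocomputing

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $P_d(\sigma)$ be the set of all perceptron functions $\sigma(w\cdot x-b)$, with unrestricted $w$ and $b$. For Lebesgue measure, the following identity is due to Kůrková, Kainen and Kreinovich [13].

**Proposition 6.1.** *For every probability measure $\mu$ on $\mathbb R^d$, the closed symmetric convex hull of $P_d(\sigma)$ in $\mathscr L_2(\mu)$ equals $B_\mu$.*

**Proof.** We have $\sigma(y)=\int\vartheta(y-u)\,d\sigma(u)$, where $d\sigma$ is a probability measure. So $P_d(\sigma)\subset B_\mu$. Conversely, $\sigma(ay+\sqrt a)\to\vartheta(y)$ pointwise and boundedly as $a\to\infty$, so $H_d\subset\operatorname{cl}P_d(\sigma)$. $\square$

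Thus the estimates of Section 3 hold for networks with any such activation function, including the logistic one, when the output weights have $\ell_1$-norm at most $1$.

## 7. Application to nonlinear approximation

Consider the worst-case error of approximation by $n$ Heaviside perceptrons,
$$E_n(\mu)=\sup_{f\in B_\mu}\operatorname{dist}\big(f,\operatorname{conv}_n(H_d\cup-H_d)\big).$$
For Lebesgue measure, its exponent is $\frac12+\frac1{2d}$ [15,19]. The next theorem shows that the same threshold $s_d$ decides when $d$ can be replaced by $s$ here.

**Theorem 7.1.** *Let $\mu$ be $s$-regular.*

(i) *If $s_d<s<d$, then*
$$n^{-1/2-1/(2s)}(\log n)^{-1/(2s)}\lesssim E_n(\mu)\lesssim n^{-1/2-1/(2s)}.$$

(ii) *If $d-1<s\le s_d$ and $r=(s+1)/(s-d+2)$, then $E_n(\mu)\lesssim n^{-1/2-1/(2r)}\log^Cn$.*

(iii) *For the measures constructed in Theorems 3.3 and 3.4, with the corresponding values of $r$, one has $E_n(\mu)\gtrsim n^{-1/2-1/(2r)}\log^{-C}n$.*

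The upper bounds rest on a randomized form of the rounding argument of Beck and Fiala [4]; see also [2].

**Lemma 7.2.** *Let $G$ be a bounded symmetric subset of a Hilbert space. Every $f\in\operatorname{cl}\operatorname{conv}G$ satisfies*
$$\operatorname{dist}(f,\operatorname{conv}_{3n+1}G)\le\sqrt{2/n}\;d_n(G).$$

**Proof.** It suffices to treat a finite convex combination $f=\sum a_ig_i$. Let $\omega>d_n(G)$. Choose an orthogonal projection $P$ of rank at most $n$ with $\|g_i-Pg_i\|\le\omega$ for all $i$.

Call an index *active* if $0<a_i<1/n$. Suppose that there are $q\ge2n+2$ active indices. The vectors $y$ supported on them with $\sum y_i=0$ and $\sum y_iPg_i=0$ form a space of dimension at least $q/2$. The sum of $\|\sum y_i(g_i-Pg_i)\|^2$ over an orthonormal basis of this space is at most $q\omega^2$. So the space contains a unit vector $y$ with $\|\sum y_ig_i\|^2\le2\omega^2$.

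Replace $a$ by $a+\tau y$. Here $\tau$ is a mean-zero random variable whose two values are the extreme ones that keep the active coefficients in $[0,1/n]$. At least one index becomes inactive. Repeat until at most $2n+1$ indices are active. The final coefficients $a_i'$ are nonnegative and have sum $1$, so at most $3n+1$ of them are nonzero.

The coefficients form a martingale, and $\operatorname{Var}a_i'\le a_i/n$ for every $i$. By orthogonality of martingale increments,
$$\mathbb E\Big\|\sum(a_i'-a_i)g_i\Big\|^2\le2\omega^2\sum\operatorname{Var}a_i'\le\frac{2\omega^2}n.\qquad\square$$

**Proof of Theorem 7.1.** The upper bounds follow from Lemma 7.2 and Proposition 4.2.

For the lower bounds, we argue as in [15] and [14, Section 6]. Discretizing the $n$ functions by (1) and their coefficients in the $\ell_1$-norm gives
$$\log\mathcal N(\operatorname{conv}_n(H_d\cup-H_d),\varepsilon)\lesssim n\log(1/\varepsilon).$$
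In view of (9), this forces $E_n(\mu)>0$. Taking $\varepsilon=E_n(\mu)\le n^{-1/2}$, we get
$$\log\mathcal N(B_\mu,3\varepsilon)\lesssim n\log(1/\varepsilon).$$
Insert Lemma 5.2 for (i), or (4) for (iii), and solve for $\varepsilon$. $\square$

## 8. Discussion

For Ahlfors regular data, the covering exponent of the perceptron variation ball is always the one predicted by the intrinsic dimension exactly when $s(s-d+1)\ge1$. The examples responsible for this threshold look like a stack of layers at coarse scales and like a perpendicular stack at fine scales. Half-spaces do not detect affine stretching, so over a range of scales they see each layer as a full cube.

Above the threshold, the exact order cannot be obtained from slowly decaying orthogonal subsets as in [14]. If $B_\mu$ contains $2n$ orthogonal functions of norm at least $a$, then $d_n(H_d)\ge a/\sqrt2$, so $a\lesssim n^{-1/(2s)}$. That method therefore yields at most $\varepsilon^{-2s/(s+1)}$, without the logarithm of Theorem 3.2.

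Three questions remain open. For non-integer $s<d-1$, the largest exponent lies between the value in Theorem 3.4 and $2d/(d+1)$. The logarithmic factors in Theorems 3.3 and 7.1 are not determined. Finally, individual measures below the threshold need finer information than their dimension. For the Sierpiński gasket, whose dimension is slightly below the golden ratio, our estimates give $1.226<e(\mu)<1.240$.
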